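# The cost of running a core vector machine online: tight bounds for random arrival order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online core vector machine (OCVM) of Wang, Zhang, Zhang and Qiao trains on $m$ samples, deletes those it finds redundant, and adjusts a minimum enclosing ball (MEB) as $q$ further samples arrive. We determine how cheap such adjustment can be. We consider algorithms that see the data only through the kernel and that keep, after every arrival, a $(1+\varepsilon)$-approximate center in the span of the samples. Let the dimension be unrestricted, $\varepsilon$ small and $n=m+q\ge\varepsilon^{-12}$. For the worst data set in uniformly random order, the optimal expected number of kernel evaluations is $\Theta(n/\varepsilon+q/\varepsilon^{3/2})$. For $m=q$, the optimal number of samples that ever serve as core vectors is $\Theta(\varepsilon^{-3/2})$, and OCVM attains it when deletion is switched off. With deletion it does not. We construct a data set of size polynomial in $1/\varepsilon$ on which, in random order and with probability at least $1/10$, deletion enlarges the core set from $O(1/\varepsilon)$ to $\Omega(\varepsilon^{-2})$.

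*Keywords:* Minimum enclosing ball; Core vector machine; Online learning; Random order; Lower bound

## 1. Introduction

Core vector machines (CVMs) [1,2] train a kernel classifier by computing a $(1+\varepsilon)$-approximate MEB in feature space. In batch mode they select $O(1/\varepsilon)$ core vectors and make $O(n/\varepsilon)$ kernel evaluations on $n$ samples, whatever the dimension [3].

Wang et al. [4] proposed an online version, the OCVM, which rests on two ideas:

- when a new sample falls outside the current ball, the core set is extended instead of rebuilt;
- training samples deep inside the ball, and new samples that it already covers, are deleted for good.

They report large savings on data divided at random into a training part and an online part, but they do not bound the cost of the online step. The standard argument gives $O(\varepsilon^{-2})$ core vectors per doubling of the radius. Two questions remain. Can an online CVM be as cheap as a batch CVM when the order is random? Does deletion keep the core set small?

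For worst-case data, both answers are negative. Our results are as follows.

- **Random order.** In the kernel model of Section 3.2, for small $\varepsilon$, unrestricted dimension and $n\ge\varepsilon^{-12}$, the optimal cost with $q$ online samples is $\Theta(n/\varepsilon+q/\varepsilon^{3/2})$ kernel evaluations (Theorems 1 and 2). The lower bound allows randomization and unlimited memory.
- **Worst order.** Under the same assumptions, if the radius at most doubles during the online step, the optimal cost is $\Theta(n\min\{(q+1)/\varepsilon,\varepsilon^{-2}\})$ (Theorems 1 and 3).
- **Deletion.** On a suitable distribution, with polynomially many independent samples, OCVM with deletion selects $\Omega(\varepsilon^{-2})$ core vectors with constant probability, while the radius grows only by a constant factor (Theorem 4). So random order does not improve its worst-case bound.

**Table 1.** Optimal worst-case costs under the assumptions above. The online rows have $q=n/2$.

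| Setting | Core vectors | Kernel evaluations |
|---|---|---|
| Batch | $\Theta(\varepsilon^{-1})$ | $\Theta(n\varepsilon^{-1})$ |
| Online, random order | $\Theta(\varepsilon^{-3/2})$ | $\Theta(n\varepsilon^{-3/2})$ |
| Online, worst order, radius at most doubles | $\Theta(\varepsilon^{-2})$ | $\Theta(n\varepsilon^{-2})$ |

Section 2 discusses earlier work, and Section 3 recalls the OCVM and fixes the model. Section 4 proves the tight bounds, and Section 5 gives the example on deletion. Remarks and conclusions follow in Sections 6 and 7. All lemmas are stated and proved in the appendix.

## 2. Literature review on core sets and online MEB algorithms

Bădoiu, Har-Peled and Indyk [5] showed that adding a point outside the $(1+\varepsilon)$-expanded ball multiplies the radius by $1+\Omega(\varepsilon^2)$. Bădoiu and Clarkson [3] showed that $O(1/\varepsilon)$ points suffice if the furthest one is always added, and that this order is optimal. Safe elimination of interior points in batch mode was studied by Ahipaşaoğlu and Yıldırım [6].

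The growth estimate of [5] underlies the streaming algorithm of Agarwal and Sharathkumar [7]. Wang, Li and Tan [8] analyzed essentially the online rule of OCVM and obtained core sets of size $O(\varepsilon^{-2})$ times the logarithm of the spread. Halldórsson, Matsakis and Veselý [9] store $O(\varepsilon^{-2}\log(1/\varepsilon))$ points, and prove that $\Omega(1/\varepsilon)$ are needed for $(\sqrt2+\varepsilon)$-approximate furthest neighbors. Giliberti, Hajiaghayi and Monemizadeh [10] proved that $2/\sqrt e$ is the approximation threshold for one-pass MEB in small memory. Rai et al. [11] applied streaming MEB to support vector machines and briefly discussed random streams.

The lower bounds in [7,9,10] concern memory in the worst order. Ours concern work, and they hold in random order even if every sample is stored. Counting the samples that ever enter the solution is in the spirit of consistent clustering [12]. Batch lower bounds are known for reading coordinates [13] and for evaluating kernels [14]. To our knowledge, the exponent $3/2$, the online lower bounds on kernel evaluations and the example of Section 5 are new. The batch row of Table 1 serves as a baseline.

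We borrow several standard ideas. The upper bound combines the argument of [3] with backwards analysis [15] and a leave-one-out estimate of the kind used in [16]. The lower bound hides a few kernel entries, as is usual in query complexity (cf. [14]), and uses the fact that a transient random walk visits linearly many sites [17]. The chains in Section 5 are modeled on Nesterov's hard quadratic [18]. Centers that move by mutually orthogonal steps also occur in [10].

## 3. Brief review of the OCVM and the cost model

### 3.1. The OCVM algorithm

We identify samples with their feature vectors $p_1,\dots,p_n$ in a Euclidean space. Repetitions are allowed. The first $m\ge1$ are training samples, and the other $q=n-m$ arrive one at a time. Let $P_t$ consist of the first $t$ samples, and let $R_t$ be the radius of $\mathrm{MEB}(P_t)$.

The algorithm of [4, Sections 4.1 and 5.1] keeps a set $P_r$ of preserved samples, a core set $S\subset P_r$ and the ball $B(c,r)=\mathrm{MEB}(S)$. If $D_1\ge D_2$ are the two largest distances from $c$ to $P_r$, its deletion radius is

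$$r_d=\frac{D_1^2+r^2}{2D_1}-\min\left\{\sqrt{D_1^2-\frac{(D_1^2+r^2)^2}{4D_1^2}},\ \sqrt{\frac{(D_1+D_2)^2}{4}-r^2}\right\}.\tag{1}$$

**Algorithm 1.** OCVM, with or without deletion.

*Procedure Expand.* While $P_r\not\subset B(c,(1+\varepsilon)r)$, add to $S$ a sample of $P_r$ furthest from $c$ and recompute $B(c,r)$.

1. Set $P_r=P_m$ and pick a training sample. Let $p'$ be a training sample furthest from it, and $p''$ one furthest from $p'$. Set $S=\{p',p''\}$.
2. Run Expand. *With deletion,* each iteration first removes from $P_r$ all samples closer than $r_d$ to $c$, unless $|P_r|$ is already below a prescribed fraction of $m$.
3. For $t=m+1,\dots,n$: *with deletion,* discard $p_t$ if it lies in $B(c,(1+\varepsilon)r)$. In every other case, put $p_t$ into $P_r$ and run Expand.

### 3.2. The cost model

An *online algorithm* knows $m$, $n$ and $\varepsilon$. It may be randomized, and its memory and arithmetic are free. It learns about the data only through *kernel evaluations* $\langle p_i,p_j\rangle$ between samples that have arrived. At each time $t=m,\dots,n$ it outputs real coefficients, which define a center $c_t=\sum_{i\le t}\alpha_{t,i}p_i$. A run is *valid* if

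$$P_t\subset B(c_t,(1+\varepsilon)R_t)\qquad\text{for all } t=m,\dots,n.$$

A sample is a *core vector* of the run if its coefficient is nonzero at some time. In *random order*, a fixed data set is permuted uniformly before it is split into training and online samples.

### 3.3. Samples as linear constraints

Our examples are easiest to describe by linear inequalities. Write $B_x=B(x,\sqrt{1+\|x\|^2})$. The *sample of the constraint* $\langle a,x\rangle\ge\beta$, where $a\ne0$, is $p=\lambda a$, with $\lambda$ the positive root of $\lambda^2\|a\|^2=1+2\lambda\beta$. Then

$$\|p-x\|^2-(1+\|x\|^2)=2\lambda(\beta-\langle a,x\rangle),\qquad \|p\|=\frac{\beta}{\|a\|}+\sqrt{1+\frac{\beta^2}{\|a\|^2}}.\tag{2}$$

Thus $p\in B_x$ exactly when $x$ satisfies the constraint, and $p$ lies on the boundary exactly when the constraint is tight. A *frame* is a finite set of unit vectors whose convex hull contains $0$. Lemma 3 uses a frame to certify that $B_x$ is an MEB.

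## 4. The optimal cost of online MEB adjustment

### 4.1. The upper bound

**Theorem 1.** *Let $0<\varepsilon\le1/3$. Algorithm 1 without deletion is always valid and needs at most $n(|S|+2)$ kernel evaluations, where $S$ is its final core set. In every order with $R_m>0$,*

$$|S|\le2+8/\varepsilon+\min\{8q/\varepsilon,\ 4\varepsilon^{-2}\ln(R_n/R_m)\}.$$

*For every data set in random order,*

$$\mathbb E|S|\le2+8/\varepsilon+12\,\varepsilon^{-3/2}\ln(n/m).$$

*If the algorithm is restarted at times $2m,4m,\dots$, its expected number of kernel evaluations in random order is $O(n/\varepsilon+q/\varepsilon^{3/2})$.*

**Proof.** Validity follows from $r\le R_t$. It suffices to evaluate the diagonal of the kernel matrix, the row of the starting sample and the rows of $S$.

Let $g=1-r/R_t$ and $\Delta_t=1-R_{t-1}/R_t$, both taken to be $0$ if $R_t=0$. Define

$$\Psi(g)=\int_0^g\frac{4\,d\xi}{\max\{\xi,\varepsilon\}^2}.$$

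This function is increasing, concave and subadditive, and

$$\Psi(g)\le\min\{4g/\varepsilon^2,\ 8/\varepsilon\}\le\sqrt{32g}\ \varepsilon^{-3/2}.\tag{3}$$

In each iteration of Expand, the furthest distance is $D\ge\max\{R_t,(1+\varepsilon)r\}$. By Lemma 1, $r$ grows by at least $(D-r)^2/(2D)$, which is increasing in $D\ge r$. So $g$ drops by at least $g^2/2$, and also by at least $\varepsilon^2(1-g)/(2+2\varepsilon)$. It therefore drops by at least $\max\{g,\varepsilon\}^2/4$. By concavity, $\Psi(g)$ drops by at least $1$.

The arrival of $p_t$ raises $g$ by at most $\Delta_t$. Hence

$$|S|\le2+8/\varepsilon+\sum_{t=m+1}^n\Psi(\Delta_t).\tag{4}$$

The first bound follows from (3) and $\Delta_t\le\ln(R_t/R_{t-1})$.

In random order, $p_t$ is a uniformly random member of $P_t$, so Lemma 2 gives $\mathbb E\sqrt{\Delta_t}\le2/t$. With (3) and (4), this proves the second bound.

Finally, an epoch from time $m'$ to time $n'\le2m'$ costs $O(n'/\varepsilon+(n'-m')\varepsilon^{-3/2})$ evaluations in expectation. Summing over the epochs gives the last claim. □

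### 4.2. Tagged data sets

Both lower bounds force the center to move along many directions, each of which belongs to one point of the data set. The algorithm must then check that no other sample lies opposite to any of these directions.

Take finitely many constraints with $\beta\ge0$, and $Z$ orthonormal vectors called *tags*. Each constraint normal must be orthogonal to all tags but at most one. A *tagged data set* of size $n$ consists of:

- one or more copies of the sample of each constraint;
- copies of a frame $\{f,-f\}$;
- $n_0\ge n/2$ *fillers* $f_1,\dots,f_{n_0}$.

Here $f,f_1,\dots,f_{n_0}$ are orthonormal and orthogonal to all normals and tags.

An order is *$(J,W,s)$-good* if there are times $t_1,\dots,t_J\ge m$ and vectors $x_j,x_j'$, orthogonal to $f$ and the fillers, with the following properties.

- **(G1)** $P_{t_j}$ contains $\pm f$ and at least $n/8$ fillers. The vector $x_j$ satisfies all constraints that have arrived by time $t_j$. It equals $\sum\zeta_ia_i$, where the $a_i$ are normals of arrived constraints tight at $x_j$, $\zeta_i\ge0$ and $\sum\zeta_i\|a_i\|\le1/2$.
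- **(G2)** The vector $x'_j$ satisfies the same constraints, is orthogonal to all tags, and has $\|x_j'\|^2\le\|x_j\|^2+s/2$.
- **(G3)** At least $2W$ tags $w$ satisfy $\langle w,x_j\rangle\ge s$ for some $j$.

Lemma 4 shows that good orders force $W$ core vectors and $\Omega(nW)$ kernel evaluations, provided that

$$20\varepsilon\le s\le1,\qquad W\ge\max\{40,\ 12\varepsilon J/s^2\},\qquad n\ge(400JZ/\varepsilon)^2.\tag{5}$$

From now on, $\varepsilon_0>0$ denotes a sufficiently small absolute constant.

### 4.3. The lower bound in random order

**Theorem 2.** *Let $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-12}$ and $1\le m\le n$. There is a data set of size $n$ with the following properties in random order.*

*(a) With probability at least $0.9$ over the order, every valid run has $\Omega(1/\varepsilon+(q/n)\varepsilon^{-3/2})$ core vectors.*

*(b) Every online algorithm that is valid with probability at least $2/3$ on each randomly ordered data set makes $\Omega(n/\varepsilon+q/\varepsilon^{3/2})$ kernel evaluations in expectation on this one.*

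In the construction, about $\varepsilon^{-1/2}$ rare samples drive about $\varepsilon^{-1/2}$ random walks in $\mathbb Z^4$. Each rare arrival moves every walk by one step, and each typical site visited calls for about $\varepsilon^{-1/2}$ new core vectors.

**Proof.** *Step 1: Parameters.* Put $\gamma=1/2000$. Let $G$ be the largest power of two with $12\varepsilon G^2\le(\gamma/450)^2$, so that $G=\Theta(\varepsilon^{-1/2})$. Set

$$v=\frac\gamma G,\quad\eta=\frac v{\sqrt G},\quad s=\frac{\gamma}{450G^2},\quad J=1+\left\lfloor\frac{qG}{20n}\right\rfloor,\quad W=G^2J.$$

For each site $z\in\{-G,\dots,G\}^4$, put

$$\rho(z)=\sqrt{G+\|z\|^2},\qquad N(z)=\lceil4\rho(z)^4/G\rceil,\qquad s(z)=\eta\rho(z)/N(z).$$

*Step 2: The data set.* Take orthonormal vectors $e_{g,i}$, $y_g$ and $w_{g,z,l}$, where $1\le g\le G$, $1\le i\le4$ and $1\le l\le N(z)$. The $w_{g,z,l}$ are the tags, so $Z=O(G^8)$.

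Let $H$ be a $G\times G$ Hadamard matrix, with entries $\pm1$ and $HH^T=GI$. The $4G$ vectors $h_{b,i}=G^{-1/2}\sum_gH_{bg}e_{g,i}$ are orthonormal. The *rare* and the *common* constraints are, respectively,

$$\langle h_{b,i},x\rangle\ge v,\qquad\Big\langle y_g+w_{g,z,l}-\frac1{\rho(z)}\sum_iz_ie_{g,i},\ x\Big\rangle\ge\frac{\eta G}{\rho(z)}+s(z).\tag{6}$$

Include each rare sample once. Include each common sample, and each of $\pm f$, exactly $\lceil\log_2(100(Z+2))\rceil$ times. Complete the data set with fillers. For small $\varepsilon$ there are at least $n/2$ fillers. Condition (5) holds by the choice of $G$ and because $(JZ/\varepsilon)^2=O(\varepsilon^{-11})$.

*Step 3: The exact centers.* For a set $A$ of rare indices $(b,i)$, define sites $X_g=X_g(A)$ by $X_{g,i}=\sum_{b:(b,i)\in A}H_{bg}$. Put

$$x(A)=v\sum_{(b,i)\in A}h_{b,i}+\sum_g\Big(\eta\rho(X_g)\,y_g+s(X_g)\sum_lw_{g,X_g,l}\Big).\tag{7}$$

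Suppose that all common samples have arrived, and that the rare samples present are those in $A$. By Lemma 5, $x(A)$ and a companion vector $x'(A)$ then meet the conditions on $x_j,x_j'$ in (G1) and (G2).

*Step 4: The order is good.* Generate the order by giving the samples independent uniform time stamps in $[0,1]$. For $j\le J$ let $\theta_j=1-10(j-1)/G$, and note that $\theta_J\ge1-q/(2n)\ge1/2$. Let $t_j$ be the number of samples with stamp at most $\theta_j$, and let $A_j$ index the rare ones among them.

Each of the following events fails with probability at most $0.01$.

- Every common sample and each of $\pm f$ has a copy with stamp at most $1/2$. This is a union bound.
- At least $n/8$ fillers have stamp at most $1/2$. This follows from Chebyshev's inequality.
- $t_J\ge m$. This is trivial for $J=1$. Otherwise $q\ge20n/G$, and $n-t_J$ is binomial with mean at most $q/2$. So it exceeds $q$ with probability at most $2/q$.

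By Lemma 6, with probability at least $0.93$ there are at most $GJ/4$ triples $(g,j,j')$ with $j<j'$ and $X_g(A_j)=X_g(A_{j'})$.

Suppose all four events occur. By Lemma 5, at least $3GJ/4$ pairs $(g,j)$ have $s(X_g(A_j))\ge s$. They give at least $GJ/2$ distinct pairs $(g,X_g(A_j))$, each with at least $4G$ tags. This is (G3) for $x_j=x(A_j)$.

The order is thus good with probability at least $0.9$. Since $W=\Omega(G^2+G^3q/n)$, Lemma 4 proves both claims. □

For $m\ge n/2$ we have $\ln(n/m)\le2q/n$, so part (a) matches Theorem 1. Part (b) matches it for every $m$.

### 4.4. The lower bound in the worst order

**Theorem 3.** *Let $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-12}$, $2\le m\le n$ and $M=\min\{(q+1)/\varepsilon,\varepsilon^{-2}\}$. There is a sequence with $R_n\le2R_m$ on which every valid run has $\Omega(M)$ core vectors. Every online algorithm that is valid with probability at least $2/3$ on each sequence with $R_n\le 2R_m$ makes $\Omega(nM)$ kernel evaluations in expectation on this one.*

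**Proof.** Put

$$L=\left\lfloor\frac1{6144\varepsilon}\right\rfloor,\quad s=\frac1{16L},\quad J=\min\{L,1+\lfloor q/2\rfloor\},\quad W=\frac{JL}2,\quad\beta_j=(L+j)s.$$

Take orthonormal vectors $u$, $h_j$ and $w_{j,l}$ for $j\le J$ and $l\le L$. The $w_{j,l}$ are the tags, and (5) holds.

The sequence starts with $\pm f$, the fillers and all constraints $\langle w_{j,l}-h_j,x\rangle\ge0$. It ends with the $J$ pairs

$$\langle u,x\rangle\ge\beta_j,\qquad\langle u+h_j,x\rangle\ge\beta_j+s\qquad(j=1,\dots,J).$$

Pair $j$ is complete at time $t_j=n-2(J-j)\ge m$. Define

$$x_j=\beta_ju+sh_j+s\sum_lw_{j,l}=s\sum_l(w_{j,l}-h_j)+(L+1)s(u+h_j)+(j-1)s\,u.$$

All constraints with index $j$ are tight at $x_j$, and the other tagged constraints read $0\ge0$. Earlier pairs hold because $\beta_j\ge\beta_{j'}+s$ for $j'<j$. The sum in (G1) is at most $(3\sqrt2+1)Ls<1/2$.

The vector $x_j'=(\beta_j+s)u$ satisfies (G2), since $\|x_j'\|^2-\|x_j\|^2\le2\beta_js\le s/4$. All $2W$ tags count in (G3).

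Now apply Lemma 4 to this fixed order. Our sequence and the modified sequences in the proof of that lemma all have $R_m\ge1$ and $R_n^2\le7/4$. □

## 5. Sample deletion can enlarge the core set

Step 1 of Algorithm 1 gives $r\ge R_m/2$. For $\varepsilon\le1/3$, Lemma 1 shows that every iteration multiplies $r$ by at least $1+\varepsilon^2/3$. So $|S|=O(\varepsilon^{-2}\ln(2R_n/R_m))$ in every order, with or without deletion. We now show that, with deletion, the order $\varepsilon^{-2}$ is attained even by independent samples.

### 5.1. The construction

We build points $p_0,p_1,\dots,p_T$ that the algorithm is led to add in this order. In this section, subscripts label these points and are not arrival times.

Let $N\ge2$ be a power of two. Define $N_\ell=N$ and $N_{l-1}=2^{\lfloor(7/8)\log_2N_l\rfloor}$, where $\ell$ is chosen so that $1=N_0<N_1<\dots<N_\ell$. Then

$$N_{l-1}\le N_l^{7/8},\qquad J_l:=N_l/N_{l-1}\le2N_l^{1/8}.$$

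Take the ordered tree of depth $\ell$ in which each node of depth $l-1$ has $J_l$ children. Every node except the root owns two *steps*, a *summary* and a *relay*. The *block* of a node lists the blocks of its children, then its summary, then its relay. Concatenate the blocks of depth one and number the steps $1,\dots,T$. Then $2N\le T\le4N$.

For a step $\nu$, let $\nu^-$ be the number just before the block of its owner. It is either $0$ or the relay of a left sibling of the owner or of one of its ancestors. If $\nu$ is a relay, put $Q_\nu=\{\nu\}$. If it is a summary, put $Q_\nu=\{\nu^-+1,\dots,\nu\}$.

A step of depth $l$ has mass $\mu_l=N_l^{-25/24}$ for $l<\ell$, and mass $\mu_\ell=1/N$ for $l=\ell$. Write $\mu(Q)$ for the mass of a set of steps. Take orthonormal vectors $u,e_1,\dots,e_T$ and a small constant $h\in(0,1]$, and put

$$\mathbf 1_Q=\sum_{\nu\in Q}\sqrt{\mu(\{\nu\})}\,e_\nu,\qquad b_0=\frac h2u,\qquad b_\nu=\frac{\mathbf 1_{Q_\nu}}{\mu(Q_\nu)},\qquad d_\nu=b_\nu-b_{\nu^-}.$$

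Let $p_0=(2+\sqrt5)u$, which is the sample of $\langle u,x\rangle\ge2$. For $\nu\ge1$, let $p_\nu$ be the sample of

$$\langle a_\nu,x\rangle\ge-2,\qquad a_\nu=d_\nu/\|d_\nu\|-u.\tag{8}$$

In a plane orthogonal to all these vectors, take the frame $F$ formed by $f_1=(1,0)$ and $f_{2},f_3=(-24/25,\pm7/25)$. The intended centers are

$$x_i=2u+h\mathbf 1_{\{1,\dots,i\}},\qquad0\le i\le T.$$

The relays keep each point inside the ball until its block begins. The summaries let a finished block be represented with small dual weights.

### 5.2. Theoretical analysis of the example

**Theorem 4.** *For every $\varepsilon\le\varepsilon_0$ there are a distribution and an even $n\le\varepsilon^{-O(1)}$ such that, for $n$ independent samples and $m=n/2$, the following hold together with probability at least $1/10$:*

- *$R_n\le3R_m$;*
- *Algorithm 1 with deletion updates its ball at $\Omega(\varepsilon^{-2})$ different arrivals, and so $|S|=\Omega(\varepsilon^{-2})$;*
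- *Algorithm 1 without deletion has $|S|\le2+16/\varepsilon$.*

*The same is true for some fixed data set in random order.*

**Proof.** Take $h$ and $\chi$ from Lemma 7. Let $N$ be the largest power of two with $\chi/\sqrt N>18\varepsilon$. Then $T=\Theta(\varepsilon^{-2})$. Since $6((1+\varepsilon)^2-1)\le18\varepsilon$, Lemma 7 shows that $p_{i+1}$ lies outside the $(1+\varepsilon)$-expansion of $B_{x_i}$.

*Step 1: The distribution.* Give a relay of depth $l$ the rank $2l-1$, and a summary of depth $l$ the rank $2l$. Put $\omega_0=1$ and $\omega_j=100N_{\lceil j/2\rceil}^2\omega_{j-1}$.

Assign weight $1$ to $p_0$ and weight $\omega_j$ to each point of rank $j$. Give the frame points integer weights between $100$ and $103$, so that the total weight $n$ is divisible by $4$. Probabilities are weights divided by $n$. Since $\prod_lN_l\le N^8$ and $\ell\le\log_2N$, the number $n$ is polynomial in $N$.

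Let $\tau_0$ be the time at which $p_0$ first appears. The event $n/2<\tau_0\le3n/4$ has probability

$$(1-1/n)^{n/2}\big(1-(1-1/n)^{n/4}\big)\ge0.13.$$

Condition on this event. The probability that some other point is missing from the training half is then at most $3e^{-50}+\sum_l2N_le^{-50N_l^2}<0.01$. Assume that none is missing.

Then $R_m=1$ and $R_n\le\sqrt6$ by Lemma 7. Moreover, $\Delta_t=0$ for all $t>m$ except $\tau_0$. So (4) gives $|S|\le2+16/\varepsilon$ without deletion.

*Step 2: Off-line deletion.* The points $p_1,\dots,p_T$ have norm at most $\sqrt2-1$ and are orthogonal to $F$. Hence the initial core set is $\{f_1,f_2\}$ or $\{f_1,f_3\}$. In both cases

$$\|c\|^2=0.02,\qquad r^2=0.98,\qquad D_1^2=1.1368,\qquad r\le D_2\le D_1.$$

An iteration of Expand follows, and (1) gives $0.6<r_d<0.73$. Each of $p_1,\dots,p_T$ is within $0.44$ of $c$, so all their copies are deleted. The third frame point is added, and training ends with the unit ball. Nothing changes until time $\tau_0$, when the ball becomes $B_{x_0}$.

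*Step 3: Online adjustment.* Suppose that $S=F\cup\{p_0,\dots,p_i\}$ and that $P_r$ contains only copies of these points. By Lemma 7, the ball is $B_{x_i}$, and $p_\nu$ can lie outside it only if $\nu^-\le i<\nu$. The owner of such a step is the owner of step $i+1$ or one of its ancestors. So, apart from $p_{i+1}$, these points have distinct ranks below that of $p_{i+1}$.

If $p_{i+1}$ appears before all of them, the algorithm adds it and reaches the same situation with $i+1$ in place of $i$. Let step $i+1$ have depth $l$ and rank $j$, and extend the sequence of samples indefinitely. Another of these points comes first with probability at most $2\omega_{j-1}/\omega_j=1/(50N_l^2)$. The expected wait for $p_{i+1}$ is $n/\omega_j\le n/(100N_l^2)$.

There are $2N_l$ steps of depth $l$, and $\sum_{l\ge1}1/N_l\le1$. So the probability that a wrong point ever comes first is at most $0.04$. The total wait has expectation at most $0.02n$, and exceeds $n/4$ with probability at most $0.08$.

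Hence, with probability at least $0.13\cdot0.87>1/10$, all the stated events occur and the $T$ points are added at distinct arrivals by time $n$.

Finally, conditioned on their multiset, independent samples are in uniformly random order. Some multiset therefore has at least the same success probability. □

## 6. Remarks

**Gaussian kernels.** Theorem 1 holds for every kernel. The lower bounds of Theorems 2–4 also hold for the one-class CVM with kernel $\exp(-\|p_i-p_j\|^2/\sigma)+\delta_{ij}/C$, when $\sigma$ and $C=\sigma^2$ are large enough in terms of $n$ and $\varepsilon$. Here we require the output coefficients to be convex, as they are in the CVM dual.

To see this, let $D_{ij}=\|p_i-p_j\|^2$. After scaling by $\sigma/2$, the squared feature distances for $i\neq j$ are $\sigma(1-e^{-D_{ij}/\sigma})+\sigma/C$, which tend to $D_{ij}$. For convex $\alpha$,

$$\Big\|p_j-\sum_i\alpha_ip_i\Big\|^2=(D\alpha)_j-\tfrac12\alpha^TD\alpha,\qquad R^2=\max_\alpha\tfrac12\alpha^TD\alpha.$$

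So these distances and all radii converge uniformly on the finitely many data sets used in our proofs. A valid Gaussian run therefore gives a valid Euclidean run with $2\varepsilon$ in place of $\varepsilon$. One Gaussian evaluation is simulated by three inner products. This transfers Theorems 2 and 3.

Every limit of optimal coefficient vectors is optimal, so distances to MEB centers converge as well. The tests in the proof of Theorem 4 are decided by strict inequalities, and ties between furthest points may be broken arbitrarily. This transfers its lower bound.

**Accuracy of the classifier.** Theorem 2(a) uses validity only to show that the output is within $\sqrt{3\varepsilon}$ of the exact center. So it also applies to any method that tracks the batch center to this accuracy, whether or not it covers all samples.

**Scope.** The bounds on kernel evaluations do not apply to algorithms that read coordinates. The bounds on core vectors do, as long as the center lies in the span of the samples. Our examples need high dimension and very large $n$, so they do not contradict the measurements in [4]. We have not optimized the polynomial bounds on $n$.

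## 7. Conclusion

For large data sets of unrestricted dimension, in the kernel model, a training sample costs $\Theta(1/\varepsilon)$ kernel evaluations and a randomly ordered online sample costs $\Theta(\varepsilon^{-3/2})$. The expansion rule of [4], with restarts, attains these costs when every sample is kept. Deletion can raise the core set size to $\Theta(\varepsilon^{-2})$ even for independent samples.

It remains open how the optimal cost behaves when $n$ is only moderately larger than $1/\varepsilon$, and whether the example of Section 5 has a counterpart with a fixed cost coefficient $C$.

## Appendix A. Lemmas and their proofs

The first lemma is standard [3,5].

**Lemma 1.** *A ball $B(c,R)\supset P$ is $\mathrm{MEB}(P)$ if and only if $c=\sum\alpha_pp$ is a convex combination of samples on its boundary. In that case, for every $y$,*

$$\sum\alpha_p\|p-y\|^2=R^2+\|y-c\|^2.\tag{9}$$

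*Adding a point at distance $D>R$ from $c$ increases the radius by at least $(D-R)^2/(2D)$.*

**Proof.** The first statement is the optimality condition for minimizing $\max_p\|p-c\|^2$, and (9) follows by expansion. If the center moves by $K$, the new radius is at least $\max\{\sqrt{R^2+K^2},D-K\}\ge(D^2+R^2)/(2D)$. □

**Lemma 2.** *Let $\mathrm{MEB}(P)$ have radius $R>0$, and let $R_{-p}$ be the radius after the single sample $p$ is removed. Then $\sum_{p\in P}\sqrt{1-R_{-p}/R}\le2$.*

**Proof.** Put the center at $0$ and take $\alpha$ from Lemma 1. Since $\alpha_pp=-\sum_{p'\ne p}\alpha_{p'}p'$, we have $\alpha_p\le1/2$. Let $\xi=\alpha_p/(1-\alpha_p)\le2\alpha_p$.

The weights $\alpha_{p'}/(1-\alpha_p)$ form a distribution on the remaining boundary samples. Its mean has norm $\xi R$, so its variance is $(1-\xi^2)R^2$. This variance is at most $R_{-p}^2$. Thus $1-R_{-p}/R\le1-\sqrt{1-\xi^2}\le4\alpha_p^2$. Take square roots and sum. □

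**Lemma 3.** *Suppose that $P\subset B_x$ contains a frame orthogonal to $x$. Suppose also that $x=\sum\alpha_pp$ over samples on the boundary of $B_x$, with $\alpha_p\ge0$ and $\sum\alpha_p\le1$. Then $\mathrm{MEB}(P)=B_x$.*

**Proof.** The frame lies on the boundary. Distribute the weight $1-\sum\alpha_p$ over it with mean zero, and apply Lemma 1. □

**Lemma 4.** *Consider a tagged data set and parameters satisfying (5).*

*(a) In a $(J,W,s)$-good order, every valid run has at least $W$ core vectors.*

*(b) Let $\mathcal D$ be a distribution of permutations that yields a good order with probability at least $0.9$. Suppose an algorithm is valid with probability at least $2/3$ under $\mathcal D$, both on this data set and on each one obtained by replacing some fillers by negatives of distinct tags. Then it makes at least $nW/160000$ kernel evaluations in expectation on this data set.*

**Proof.** (a) Fix $j$, and write $c=c_{t_j}$ and $R=R_{t_j}$. A constraint with $\beta\ge0$ has $\|p\|\ge1$ by (2), so $1/\lambda\le\|a\|$. Thus (G1) writes $x_j$ with total sample weight at most $1/2$. By Lemma 3, $\mathrm{MEB}(P_{t_j})=B_{x_j}$, and $f$ and $-f$ carry equal weights of total $\omega\ge1/2$. Also $R^2=1+\|x_j\|^2\le5/4$.

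In a valid run, every sample of $P_{t_j}$ has squared distance at most $R^2+3\varepsilon$ from $c$. Apply (9) with $y=c$. Its left side is at most $R^2+3\varepsilon$, and also at most $\omega(1+\|c\|^2)+(1-\omega)(R^2+3\varepsilon)$. Therefore

$$\|c-x_j\|^2\le3\varepsilon,\qquad1+\|c\|^2\ge R^2-3\varepsilon.\tag{10}$$

By the first inequality, at most $12\varepsilon/s^2$ tags have both $\langle w,x_j\rangle\ge s$ and $\langle w,c\rangle<s/2$.

Call $w$ *raised at $t_j$* if $\langle w,c_{t_j}\rangle\ge s/2$. By (G3) and (5), at least $W$ tags are raised at some $t_j$. Each needs a core vector that is not orthogonal to it, and no sample serves two tags.

(b) Put $Q=nW/8000$, and suppose that the expected number of evaluations is below $Q/20$. With probability at least $2/3-0.1-0.05>1/2$, the order is good, the run is valid, and it makes at most $Q$ evaluations.

Modify the data set at random, independently of the permutation and of the algorithm's random choices. Each tag $w$, independently with probability $40/W$, picks a uniformly random filler, and that filler is replaced by $-w$. If two tags pick the same filler, leave the data set unchanged.

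Fix a permutation and random choices with the three properties above, and consider the run on the original data. Each of the following events has probability at most $0.01$.

1. *Two tags pick the same filler.* The probability is at most $Z^2/n_0$.
2. *The run evaluates a picked filler against a sample not orthogonal to the tag that picked it.* The probability is at most $40Q/(Wn_0)$.
3. *There is no $j$ and no tag raised at $t_j$ that picks a filler in $P_{t_j}$.* The probability is at most $(1-5/W)^W\le e^{-5}$.
4. *For some $j$, the replacements move the center given by the coefficients at time $t_j$ by more than $\varepsilon/2$.* The coefficient of $f_i$ is $\langle c_{t_j}-x_j,f_i\rangle$, so by (10) the squares of these coefficients sum to at most $1$. The expected displacement is thus at most $\sqrt2Z/\sqrt{n_0}\le2Z/\sqrt n$. By Markov's inequality, the probability is at most $4JZ/(\varepsilon\sqrt n)$.

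Suppose none of these events occurs. The replacements change only kernel entries of the kind in event 2, so the algorithm outputs the same coefficients on the modified data.

Take a tag $w$ raised at $t_j$ for which $-w$ has arrived by time $t_j$. Let $c$ and $c'$ be the original and modified centers at that time, and let $R$ be the original radius. Since $\|c+w\|<2$, inequality (10) gives

$$\|c'+w\|^2\ge\|c+w\|^2-2\varepsilon\ge R^2+s-5\varepsilon.$$

By (G2), $B_{x_j'}$ contains the modified prefix, whose squared MEB radius is therefore at most $R^2+s/2\le7/4$. Validity would require $\|c'+w\|^2\le R^2+s/2+4\varepsilon$. This is impossible because $s\ge20\varepsilon$.

So the algorithm fails with probability at least $0.96/2>1/3$, on average over the modified data sets. It then does so on one of them, which is a contradiction. □

**Lemma 5.** *In the construction of Theorem 2, fix $A$ and consider all common constraints and the rare constraints in $A$. The vector $x(A)$ satisfies them and has the representation required in (G1). Some vector $x'(A)$ satisfies (G2). At least $3G/4$ indices $g$ have $s(X_g)\ge s$, and $N(z)\ge4G$ for every site.*

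**Proof.** Write $\rho_g,N_g,s_g$ for the values at $X_g$, and put

$$\bar x=v\sum_{(b,i)\in A}h_{b,i}=\eta\sum_{g,i}X_{g,i}e_{g,i}.$$

Comparing norms gives $\sum_g\|X_g\|^2=G|A|\le4G^2$. Hence

$$\sum_g\rho_g^2\le5G^2,\qquad\sum_gN_gs_g=\eta\sum_g\rho_g\le\sqrt5\gamma.\tag{11}$$

*Feasibility.* Substitution shows that the rare constraints in $A$ and the common constraints with $z=X_g$ are tight. For $z\ne X=X_g$, the slack in (6) is

$$\eta\left(\frac{\Pi-I}{\rho(z)}-\frac{\rho(z)}{N(z)}\right),\qquad\Pi=\rho(X)\rho(z),\quad I=G+\langle X,z\rangle.$$

We have

$$2\Pi(\Pi-I)\ge\Pi^2-I^2=G\|X-z\|^2+\|X\|^2\|z\|^2-\langle X,z\rangle^2\ge G\|X-z\|^2.$$

Since $\|X-z\|\ge1$ and $\rho(z)\ge1$, we also have $\rho(X)\le\rho(z)+\|X-z\|\le2\rho(z)\|X-z\|^2$. Together these give

$$\frac{\Pi-I}{\rho(z)}\ge\frac G{4\rho(z)^3}\ge\frac{\rho(z)}{N(z)}.$$

So the slack is nonnegative.

*Representation.* Give each common normal with index $(g,X_g,l)$ the coefficient $s_g$. These terms sum to $x(A)-2\bar x$. Give each rare normal in $A$ the coefficient $2v$. The total is then $x(A)$. Common normals have norm at most $\sqrt3$, so by (11) the sum in (G1) is at most $\sqrt{15}\gamma+8\gamma<1/2$.

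*The companion vector.* Let $x'(A)=\bar x+\sum_g(\eta\rho_g+s_g)y_g$. Passing from $x(A)$ to $x'(A)$ decreases no left side in (6). Since $s_g\le\eta G/(4\rho_g^3)\le\gamma/(4G^2)$,

$$\|x'(A)\|^2-\|x(A)\|^2\le2\eta\sum_g\rho_gs_g\le\frac{\sqrt5\gamma^2}{2G^2}\le\frac s2.$$

*Typical sites.* By (11), at least $3G/4$ indices have $\rho_g^2\le20G$. Since $N_g\le5\rho_g^4/G$, they have $s_g\ge\gamma/(5\cdot20^{3/2}G^2)\ge s$. Finally, $\rho(z)^2\ge G$ gives $N(z)\ge4G$. □

**Lemma 6.** *In the proof of Theorem 2, with probability at least $0.93$ there are at most $GJ/4$ triples $(g,j,j')$ with $j<j'$ and $X_g(A_j)=X_g(A_{j'})$.*

**Proof.** Put $\tau=10(j'-j)/G\le1/2$. The four coordinates of $X_g(A_j)-X_g(A_{j'})$ are independent. Each is a sum, with fixed signs, of $G$ independent Bernoulli variables of mean $\tau$. For $|\phi|\le\pi$,

$$|1-\tau+\tau e^{\pm\mathrm i\phi}|^2=1-4\tau(1-\tau)\sin^2(\phi/2)\le e^{-2\tau\phi^2/\pi^2}.$$

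By Fourier inversion, one coordinate vanishes with probability at most

$$\frac1{2\pi}\int_{\mathbb R}e^{-G\tau\phi^2/\pi^2}d\phi\le(G\tau)^{-1/2}.$$

All four vanish with probability at most $1/(100(j'-j)^2)$. The expected number of triples is thus at most $GJ\pi^2/600$. Markov's inequality finishes the proof. □

**Lemma 7.** *There are absolute constants $h,\chi>0$ for which the construction of Section 5.1 has the following properties.*

*(i) For $\nu\ge1$ we have $\|p_\nu\|\le\sqrt2-1$, and $p_\nu$ lies on the boundary of $B_{x_i}$ unless $\nu^-\le i<\nu$.*

*(ii) $\mathrm{MEB}(F\cup\{p_0,\dots,p_i\})=B_{x_i}$, and its squared radius is at most $6$.*

*(iii) For $i<T$, $\|p_{i+1}-x_i\|^2\ge1+\|x_i\|^2+\chi/\sqrt N$.*

**Proof.** Put $\Lambda=2\sum_{j\ge0}2^{-j/24}$. The $N_l$ are distinct powers of two, so the total mass $\sum_l2N_l\mu_l$ is at most $\Lambda$. The $N_l$ blocks of depth $l$ are disjoint and have equal mass. The masses $\mu_l$ are at most $1$ and nonincreasing in $l$, and $b_\nu$ is orthogonal to $b_{\nu^-}$. Hence, for a step $\nu$ of depth $l$,

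$$\mu(Q_\nu)\le\Lambda/N_l,\qquad\|d_\nu\|\le\sqrt{2/\mu_l}\le\sqrt2N_l^{25/48}.\tag{12}$$

(i) Since $\langle d_\nu,u\rangle\le0$, we have $2\le\|a_\nu\|^2\le4$. So (2) gives the norm bound, and $p_\nu=\lambda_\nu a_\nu$ with $\lambda_\nu\ge1/5$.

The slack of (8) at $x_i$ is $\langle d_\nu,x_i\rangle/\|d_\nu\|$. Moreover,

$$\langle b_0,x_i\rangle=h,\qquad\langle b_\nu,x_i\rangle=h\,\frac{\mu(Q_\nu\cap\{1,\dots,i\})}{\mu(Q_\nu)}.$$

Recall that $\nu^-$ is $0$ or a relay. So $\langle b_\nu,x_i\rangle$ and $\langle b_{\nu^-},x_i\rangle$ both equal $0$ if $i<\nu^-$, and both equal $h$ if $i\ge\nu$. In both cases the constraint is tight.

(ii) We first claim that $\{1,\dots,i\}$ is a disjoint union of sets $Q_\nu$ with $\nu\le i$, at most $2J_l$ of them of depth $l$. Every whole block is the union of two such sets. For $i=T$, use the blocks of depth one.

For $i<T$, follow the path from the root to the owner of step $i+1$, and take the blocks of the left siblings of the nodes on this path. If step $i+1$ is a summary, add the blocks of its owner's children. If it is a relay, add $Q_i$. This proves the claim.

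Next, $b_\nu-b_0$ is the sum of the vectors $d$ along the chain $\nu,\nu^-,(\nu^-)^-,\dots$, stopped before $0$. After $\nu$, the chain visits the relays of the left siblings of its owner and of the owner's ancestors. If $\nu$ has depth $l$, the chain thus has at most $J_{l'}$ steps of each depth $l'\le l$, and no deeper ones. By (12), the norms of these vectors sum to at most

$$\sum_{l'\le l}2\sqrt2\,N_{l'}^{1/8+25/48}=O(N_l^{31/48}).$$

Using $\mathbf 1_{Q_\nu}=\mu(Q_\nu)b_\nu$ and the claim, we obtain

$$\mathbf 1_{\{1,\dots,i\}}=\mu(\{1,\dots,i\})\,b_0+\sum_{\nu\le i}\zeta_\nu\frac{d_\nu}{\|d_\nu\|},\qquad\zeta_\nu\ge0,$$

where

$$\sum_\nu\zeta_\nu\le\sum_l2J_l\frac\Lambda{N_l}O(N_l^{31/48})=O\Big(\sum_lN_l^{-11/48}\Big)\le\Lambda'.$$

Here $\Lambda'$ is an absolute constant, independent of $h\le1$. Fix $h=1/(20\max\{\Lambda,\Lambda'\})$. Then

$$x_i=\Big(2+\tfrac12h^2\mu(\{1,\dots,i\})+h\sum_\nu\zeta_\nu\Big)u+h\sum_{\nu\le i}\zeta_\nu a_\nu.$$

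This is a nonnegative combination of $p_0,\dots,p_i$ with total weight at most $2.1/(2+\sqrt5)+5h\Lambda'<1$. These points lie on the boundary of $B_{x_i}$, by (i) and because $\langle u,x_i\rangle=2$. So Lemma 3 applies. The squared radius is at most $5+h^2\Lambda\le6$.

(iii) Let $\nu=i+1$ have depth $l$. Then $\langle d_\nu,x_i\rangle=-h\mu_l/\mu(Q_\nu)$. By (2) and (12),

$$\|p_\nu-x_i\|^2-(1+\|x_i\|^2)\ge\frac{2h}{5\sqrt2\,\Lambda}\,\mu_l^{3/2}N_l.$$

The factor $\mu_l^{3/2}N_l$ equals $N^{-1/2}$ for $l=\ell$. For $l<\ell$ it equals $N_l^{-9/16}\ge N^{-63/128}\ge N^{-1/2}$. So we may take $\chi=h/(4\Lambda)$. □
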